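# A greedy algorithm for the transportation problem with an asymptotically optimal number of greedy directions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transportation problem; Greedy algorithm; Supermodularity; Query complexity; Matroid

## Abstract

We study the dual of a feasible transportation problem with $M$ warehouses, $N$ demand locations and nonnegative real data. Liu (2017) solves it by repeatedly computing a greedy direction, which is a set of warehouses whose prices are raised together. That method can need exponentially many directions. We show that $\lceil\log_2\binom{M+N-1}{M-1}\rceil$ directions suffice if ties go to the smallest set and the prices are reset by a median rule. Among methods that know the costs but see capacities and demands only through these directions, this count is optimal up to a constant factor for all $M,N\ge2$. It is optimal up to a factor $1+o(1)$ when $\log N/\log M\to\infty$. The work of choosing the prices is polynomial for fixed $M$ or fixed $N$, and exponential in general.

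## 1. Introduction

A commodity is to be shipped from the warehouses $\mathcal M=\{1,\dots,M\}$ to the demand locations $\mathcal N=\{1,\dots,N\}$. The capacities $k_i$, demands $d_j$ and unit costs $c_{ij}$ are nonnegative reals. The cheapest plan solves

$$\min_{x\ge0}\ \sum_{i,j}c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_jx_{ij}\le k_i\ \ (i\in\mathcal M),\qquad \sum_ix_{ij}\ge d_j\ \ (j\in\mathcal N).\tag{1}$$

We assume feasibility, that is, $\sum_ik_i\ge\sum_jd_j$. An instance is *balanced* if equality holds. In terms of the warehouse prices $\mathbf u$, the dual of (1) is

$$\max_{\mathbf u\ge0}\ f(\mathbf u),\qquad f(\mathbf u)=\sum_jd_j\min_i\{c_{ij}+u_i\}-\sum_ik_iu_i.\tag{2}$$

Let $\mathbf e_{\mathcal A}$ be the indicator vector of $\mathcal A\subseteq\mathcal M$. The derivative of $f$ at $\mathbf u$ in this direction is

$$\Delta_{\mathbf u}(\mathcal A)=\sum_{j:\ \arg\min_i\{c_{ij}+u_i\}\subseteq\mathcal A}d_j-\sum_{i\in\mathcal A}k_i .$$

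Liu [8] starts at $\mathbf u=\mathbf 0$ and repeatedly raises the prices in a set that maximizes $\Delta_{\mathbf u}$, never passing a breakpoint. Theorem 1 of [8] states that the result is optimal when this process stops, and that each set is found by a supermodular maximization. It does not bound the number of sets.

This method is steepest ascent for an $\mathrm L^\natural$-concave function (Murota [9]), and it goes back to Hassin [6]. Fujishige et al. [5] prove that it terminates when the smallest maximizer is always chosen. With unit steps on integer data, its length is an $\ell_\infty$-type distance to the optimal set (Kolmogorov and Shioura [7], Murota and Shioura [10]). For integer costs of size at most $C$, scaling reduces the number of maximizations to $O(M\log C)$, but these involve rescaled functions [7, 9]. The cut cancelling methods of Ervolina and McCormick [4] use other directions, and their iteration bounds are polynomial in the number of routes.

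We determine how many of the original directions are needed. Call the smallest maximizer $\mathcal A(\mathbf u)$ of $\Delta_{\mathbf u}$ the *greedy direction* at $\mathbf u$. Consider deterministic methods that know the costs, learn about capacities and demands only by computing greedy directions at points of their choice, and output an optimal solution of (2). Liu's algorithm with this tie-breaking is such a method. Let $Q(M,N)$ be the smallest worst-case number of directions that such a method can achieve. Put $p=\min\{M,N\}$ and $P=\max\{M,N\}$. For $M,N\ge2$ we prove

$$Q(M,N)\le\Big\lceil\log_2\tbinom{M+N-1}{M-1}\Big\rceil,\qquad Q(M,N)=\Theta\big(p\log(1+P/p)\big),$$

and $|Q(M,N)-(M-1)\log_2N|=O(M\log M)$. For instance, $2M$ directions suffice when $M=N$, whatever the data, whereas Liu's algorithm can need $2^{\Omega(M)}$. These results count directions. They do not improve the running time of network algorithms such as that of Orlin [11].

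Several ingredients come from earlier work. Halving a candidate set at a median is the device of Emamjomeh-Zadeh et al. [3] for searching in graphs. Chen et al. [2] discard candidates by their dominant $\ell_\infty$ coordinate to approximate fixed points of contractions. Lemma 2 is a form of the exchange argument in [5, 7], and Lemma 3 is the signature count of Balinski and Russakoff [1]. The networks in Lemma 4 extend those of Zadeh [13].

## 2. The greedy algorithm

We regard $f$ as a function on all of $\mathbb R^M$. We write $\mathbf 1=\mathbf e_{\mathcal M}$ and $\|\cdot\|$ for the $\ell_\infty$ norm. The lemmas are proved in the Appendix.

**Lemma 1.** (1) *The function $f$ is concave, piecewise linear and supermodular, and $f(\mathbf u+\lambda\mathbf 1)-f(\mathbf u)$ does not depend on $\mathbf u$.*

(2) *Problem (2) has a coordinatewise least optimal solution $\mathbf u^*$, and each $\Delta_{\mathbf u}$ has a smallest maximizer.*

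(3) *In a balanced instance, $\mathbf u\ge0$ is optimal if and only if $\Delta_{\mathbf u}(\mathcal A)\le0$ for all $\mathcal A$.*

One might hope to bisect all prices simultaneously, reading $i\in\mathcal A(\mathbf z)$ as the statement that $z_i$ is too low. This reading is wrong.

**Example 1.** Let $M=2$, $N=3$, $c_{1j}=0$, $c_{2j}=j$, $\mathbf k=(1,3)$ and $\mathbf d=(1,1,1)$. Then $\mathbf u^*=(2,0)$. At $\mathbf z=(3,3)$ the greedy direction is $\{1\}$, although $z_1>u_1^*$.

The direction is reliable, however, on the coordinates where the error is extreme.

**Lemma 2.** *Let $\mathbf z\ge0$ and $\mathbf w=\mathbf u^*-\mathbf z$.*

(1) *If $\max_iw_i>0$, then every $i$ attaining this maximum belongs to $\mathcal A(\mathbf z)$.*

(2) *No $i$ attaining $\min_iw_i$ belongs to $\mathcal A(\mathbf z)$.*

Accordingly, call a vector $\mathbf u\ne\mathbf z$ *consistent* with $(\mathbf z,\mathcal A)$ if, for every $i$,

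$$u_i-z_i=\|\mathbf u-\mathbf z\|\ \Rightarrow\ i\in\mathcal A,\qquad z_i-u_i=\|\mathbf u-\mathbf z\|\ \Rightarrow\ i\notin\mathcal A.$$

Call $\mathbf z$ itself consistent if $\mathcal A=\emptyset$. By Lemma 2, $\mathbf u^*$ is always consistent with $(\mathbf z,\mathcal A(\mathbf z))$.

Next we list the possible values of $\mathbf u^*$ from the costs alone. For a nonnegative integer vector $\boldsymbol\kappa$ with $\sum_i\kappa_i=N$, let $\mathbf u^{\boldsymbol\kappa}$ be the least optimal solution of (2) with capacities $\kappa_i+1/M$ and unit demands. Let $\mathcal C_0$ be the set of these vectors. Then $|\mathcal C_0|\le\binom{M+N-1}{M-1}$.

**Lemma 3.** *For all feasible capacities and demands, $\mathbf u^*\in\mathcal C_0$. If the costs are integers at most $C$, then $\mathcal C_0\subseteq\{0,\dots,C\}^M$.*

**Algorithm 1.** (1) Initialize $\mathcal C=\mathcal C_0$.

(2) While $|\mathcal C|>1$, do the following.

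- Among the minimizers of $\Phi(\mathbf z)=\sum_{\mathbf u\in\mathcal C}\|\mathbf u-\mathbf z\|$ over $\mathbf z\ge0$, choose one with the smallest coordinate sum.
- Compute $\mathcal A(\mathbf z)$.
- Delete from $\mathcal C$ every vector that is not consistent with $(\mathbf z,\mathcal A(\mathbf z))$.

(3) Return the remaining vector.

**Theorem 1.** *On every feasible instance, Algorithm 1 returns $\mathbf u^*$ after at most*

$$\lceil\log_2|\mathcal C_0|\rceil\le\Big\lceil\log_2\tbinom{M+N-1}{M-1}\Big\rceil$$

*iterations, each of which computes one greedy direction. Its other steps do not use the capacities or demands, and take a number of arithmetic operations polynomial in $M$, $N$ and $\binom{M+N-1}{M-1}$.*

**Proof.** By Lemmas 2 and 3, $\mathbf u^*$ always belongs to $\mathcal C$. For the iteration bound it suffices to show that an iteration with $|\mathcal C|=n$ retains at most $\lceil n/2\rceil$ vectors.

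All candidates are nonnegative, so replacing a point by its positive part does not increase $\Phi$. Hence $\mathbf z$ minimizes $\Phi$ over all of $\mathbb R^M$. Write $\mathcal A=\mathcal A(\mathbf z)$ and $\mathbf g=\mathbf e_{\mathcal A}-\mathbf e_{\mathcal M\setminus\mathcal A}$.

For $\mathbf u\ne\mathbf z$, the right derivative of $\|\mathbf u-\mathbf z-t\mathbf g\|$ at $t=0$ is the maximum of $-g_i\operatorname{sign}(u_i-z_i)$ over the coordinates that attain the norm. It equals $-1$ if $\mathbf u$ is consistent and $+1$ otherwise. For $\mathbf u=\mathbf z$ the derivative is $+1$. Thus, if $a$ counts the consistent candidates other than $\mathbf z$,

$$0\le\Phi'(\mathbf z;\mathbf g)=n-2a.\tag{3}$$

This proves the claim unless $\mathbf z$ is itself a consistent candidate. In that case $\mathcal A=\emptyset$, $\mathbf g=-\mathbf 1$, and $a+1$ vectors are retained.

If $\mathbf z=\mathbf 0$, no other nonnegative vector is consistent, so $a=0$. If $\mathbf z\ne\mathbf 0$, the inequality in (3) is strict. Otherwise, for small $\epsilon>0$, the positive part of $\mathbf z-\epsilon\mathbf 1$ would minimize $\Phi$ and have a smaller coordinate sum. In both cases $a+1\le(n+1)/2$, as required.

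Finally, each $\mathbf u^{\boldsymbol\kappa}$ and each $\mathbf z$ is obtained from two linear programs. Their constraint matrices do not involve the costs and have size polynomial in $M$, $N$ and $|\mathcal C_0|$. The algorithm of Tardos [12] solves a linear program in a number of operations polynomial in the size of its constraint matrix. $\square$

**Example 2.** In Example 1, $\mathcal C_0=\{(0,0),(1,0),(2,0),(3,0)\}$. The first point is $\mathbf z=(1,0)$, with direction $\{1\}$, which leaves $(2,0)$ and $(3,0)$. The second is $\mathbf z=(2,0)$, with direction $\emptyset$, which leaves $\mathbf u^*=(2,0)$.

The second part of Lemma 3 gives a bound comparable to that of scaling, with no rescaling of $f$.

**Corollary 1.** *If the costs are integers at most $C$, Algorithm 1 uses at most $\lceil M\log_2(C+1)\rceil$ directions.*

Liu [8] closes by pointing to constraints given by matroids. Our bound extends to a model of this kind. Let $\rho,r_1,\dots,r_N$ be polymatroid rank functions on $\mathcal M$, and let $B(\cdot)$ denote the base polytope. Require that $(x_{ij})_{i\in\mathcal M}\in B(r_j)$ for each $j$, and that each set $\mathcal A$ of warehouses ships at most $\rho(\mathcal A)$ in total. The dual maximizes, over $\mathbf u\ge0$,

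$$f(\mathbf u)=\sum_j\min_{\mathbf x\in B(r_j)}\sum_i(c_{ij}+u_i)x_i-\max_{\mathbf y\in B(\rho)}\mathbf u\cdot\mathbf y .$$

Greedy directions are again defined by $\Delta_{\mathbf u}(\mathcal A)=f'(\mathbf u;\mathbf e_{\mathcal A})$.

**Corollary 2.** *If this problem is feasible, its least optimal dual solution can be found from the costs and at most $\lceil M\log_2((N+1)M^2)\rceil$ greedy directions.*

**Proof.** The support function of a base polytope is the Lovász extension of the rank function. It is convex, submodular, linear along $\mathbf 1$, and linear on each set of vectors with a fixed coordinate order [9]. Hence $f$ satisfies Lemma 1(1). Lemma 1(2), Lemma 2 and the halving argument use only these properties and the existence of an optimum.

Moreover, $f$ is affine on each face of the arrangement of the hyperplanes

$$u_i=0,\qquad u_i=u_l,\qquad c_{ij}+u_i=c_{lj}+u_l .$$

If $\mathbf u^*$ were not a vertex of this arrangement, it would be the midpoint of a segment of optimal solutions, and so would not be least. There are at most $(N+1)M^2$ hyperplanes, hence at most $((N+1)M^2)^M$ vertices. Run Algorithm 1 with the nonnegative vertices as $\mathcal C_0$. $\square$

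## 3. The lower bounds

A direction carries up to $M$ bits, so counting candidates does not show that Theorem 1 is tight. We construct instances on which each direction reveals only a constant amount of information. In the first family, one real parameter is unknown.

**Lemma 4.** *Let $M,N\ge2$. There are an integer $X\ge\max\{2,(1+P/p)^{p/14}\}$, a cost matrix, and balanced instances $I_\theta$, $0\le\theta\le X$, whose capacities and demands are affine in $\theta$, with the following properties.*

(1) *The optimal cost $V(\theta)$ is affine on each of $[0,1],\dots,[X-1,X]$, the $X$ slopes are distinct, and $V(0)=0$.*

(2) *For fixed $\mathbf u$ and $\mathcal A$, the value $\Delta_{\mathbf u}(\mathcal A)$ is affine in $\theta$ with slope $-1$, $0$ or $1$.*

The second family forces $M-1$ binary searches to be carried out one after another.

**Lemma 5.** *Let $M\ge2$, $L\ge1$ and $N\ge(L+1)M(M-1)$. There are a cost matrix and balanced instances $J_{\mathbf h}$, indexed by $\mathbf h=(h_2,\dots,h_M)\in\{1,\dots,L\}^{M-1}$, with the following properties.*

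(1) *No vector is optimal for two instances with different $h_M$.*

(2) *Fix $\mathbf z\ge0$, an index $q\in\{2,\dots,M\}$ and the values $h_2,\dots,h_{q-1}$. Then all but at most one of the values $1,\dots,L$ can be divided into two classes such that $\mathcal A(\mathbf z)$ is determined by the class of $h_q$, whatever $h_{q+1},\dots,h_M$ may be.*

**Theorem 2.** *Let $M,N\ge2$.*

(1) *$Q(M,N)=\Theta(p\log(1+P/p))$. The lower bound also holds for randomized methods that succeed with probability at least $2/3$.*

(2) *$Q(M,N)\ge(M-1)\lfloor\log_2(N/(2M^2))\rfloor$. Consequently, $|Q(M,N)-(M-1)\log_2N|=O(M\log M)$.*

*Both lower bounds hold already for balanced instances.*

**Proof.** (1) The upper bound follows from Theorem 1 and

$$\tbinom{M+N-1}{M-1}\le\tbinom{p+P}{p}\le\big(e(1+P/p)\big)^p.$$

For the lower bound, let $f_\theta$ be the dual objective of $I_\theta$. For fixed $\mathbf u\ge0$, the function $\theta\mapsto f_\theta(\mathbf u)$ is affine and lies below $V$. It touches $V$ exactly where $\mathbf u$ is optimal. By Lemma 4(1), no vector is optimal for two of the $X$ instances with $\theta=\frac12,\frac32,\dots,X-\frac12$.

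At a given point $\mathbf z$, group the sets $\mathcal A$ by their slope in Lemma 4(2). Within a group, the order of the values $\Delta_{\mathbf z}(\mathcal A)$ does not depend on $\theta$. The greedy direction is the unique maximizer of least cardinality, so each group supplies at most one possible answer.

A deterministic method that uses $T$ directions therefore has at most $3^T$ possible outputs on this family, and solves at most $3^T$ of the $X$ instances. Averaging over the random choices of a randomized method gives $3^T\ge2X/3$. Since $X\ge2$, we obtain $T=\Omega(\log X)$.

(2) Let $\beta=\lfloor\log_2(N/(2M^2))\rfloor$. We may assume $\beta\ge1$. Apply Lemma 5 with $L=2^{\beta+1}-1$.

An adversary treats $q=2,\dots,M$ in turn and spends $\beta$ queries on each. It maintains a set of possible values of $h_q$, initially $\{1,\dots,L\}$. It answers a query according to the class in Lemma 5(2) that contains more of these values, and keeps only the values in that class. A set of at least $2^{t+1}-1$ values thus keeps at least $2^t-1$. After $\beta$ queries some value remains. The adversary fixes $h_q$ to be this value and proceeds to $q+1$.

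Until $(M-1)\beta$ queries have been made, at least three values of $h_M$ agree with all the answers. By Lemma 5(1), the method cannot stop. The last assertion follows from Theorem 1 and $\binom{M+N-1}{M-1}\le(N+1)^{M-1}$. $\square$

The first family also separates Algorithm 1 from the algorithm of [8]. The argument is a dual version of Zadeh's analysis [13] of augmenting paths.

**Corollary 3.** *For $M,N\ge2$ and any tie-breaking, Liu's algorithm needs at least $X-1$ iterations on $I_X$, where $X=2^{\Omega(Q(M,N))}$.*

**Proof.** The values of $\theta$ for which a given vector is optimal form an interval of length at most one. The starting point is optimal for $I_0$, because $f_0(\mathbf 0)\ge0=V(0)$.

Suppose that the current point $\mathbf u$ is optimal for some instance of the family, and that the largest such parameter is $\theta<X$. Write $\Delta^\theta$ for the derivative in $I_\theta$. By Lemma 1(3), $\Delta^\theta_{\mathbf u}\le0$. Since $\theta$ is largest, some set of slope $1$ has value $0$. Hence $\max\Delta^X_{\mathbf u}=X-\theta>0$, and every maximizer $\mathcal A$ satisfies $\Delta^\theta_{\mathbf u}(\mathcal A)=0$.

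The algorithm therefore takes another step. This step passes no breakpoint, so the new point is still optimal for $I_\theta$. The largest parameter thus starts at no more than $1$, grows by at most $1$ per iteration, and must reach $X$. $\square$

We leave open whether $O(Q(M,N))$ directions suffice when the remaining work must be polynomial in both $M$ and $N$.

## Appendix

**Proof of Lemma 1.** (1) The function $\min_ix_i$ is concave and piecewise linear. It is supermodular, because its value at $\mathbf x\wedge\mathbf y$ is the smaller of its values at $\mathbf x$ and $\mathbf y$, while its value at $\mathbf x\vee\mathbf y$ is at least the larger. These properties pass to $f$. Also,

$$f(\mathbf u+\lambda\mathbf 1)-f(\mathbf u)=\lambda\Big(\sum_jd_j-\sum_ik_i\Big).$$

(2) An optimum exists by linear programming duality. The optimal set is closed, and supermodularity makes it closed under $\wedge$. An optimum with the smallest coordinate sum is therefore least. For small $\epsilon>0$ we have $f(\mathbf u+\epsilon\mathbf e_{\mathcal A})=f(\mathbf u)+\epsilon\Delta_{\mathbf u}(\mathcal A)$ for every $\mathcal A$. Thus $\Delta_{\mathbf u}$ is supermodular, and its maximizers are closed under intersection.

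(3) Necessity is clear. For $\mathbf w\ge0$, differentiating each term of $f$ gives

$$f'(\mathbf u;\mathbf w)=\int_0^\infty\Delta_{\mathbf u}(\{i:w_i>\lambda\})\,d\lambda .$$

In a balanced instance $f$ is invariant along $\mathbf 1$, so every direction can be shifted to a nonnegative one. Sufficiency follows from concavity. $\square$

**Proof of Lemma 2.** Write $\mathcal A=\mathcal A(\mathbf z)$. Let $\epsilon>0$ be small, and put $\mathbf x=\mathbf z+\epsilon\mathbf e_{\mathcal A}$.

(1) Let $\mu=\max_iw_i>0$, and let $\mathcal S$ be the set attaining it. Suppose that $\mathcal T=\mathcal S\setminus\mathcal A$ is nonempty. Put $\mathbf y=\mathbf u^*-(\mu-\epsilon)\mathbf 1$. Then $y_i=z_i+\epsilon$ on $\mathcal S$ and $y_i<z_i$ elsewhere. Hence

$$\mathbf x\vee\mathbf y=\mathbf z+\epsilon\mathbf e_{\mathcal A\cup\mathcal S},\qquad \mathbf x\wedge\mathbf y=\mathbf y-\epsilon\mathbf e_{\mathcal T}.$$

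By Lemma 1(1),

$$\epsilon\big(\Delta_{\mathbf z}(\mathcal A\cup\mathcal S)-\Delta_{\mathbf z}(\mathcal A)\big)\ge f(\mathbf y)-f(\mathbf y-\epsilon\mathbf e_{\mathcal T})=f(\mathbf u^*)-f(\mathbf u^*-\epsilon\mathbf e_{\mathcal T}).$$

On $\mathcal T$ we have $u_i^*=z_i+\mu>0$, so $\mathbf u^*-\epsilon\mathbf e_{\mathcal T}$ is feasible. Since $\mathbf u^*$ is the least optimum, the right side is positive. This contradicts the maximality of $\Delta_{\mathbf z}(\mathcal A)$.

(2) Now let $\mu=\min_iw_i$, let $\mathcal S$ be the set attaining it, and put $\mathbf y=\mathbf u^*-\mu\mathbf 1$. Then

$$\mathbf x\wedge\mathbf y=\mathbf z+\epsilon\mathbf e_{\mathcal A\setminus\mathcal S},\qquad \mathbf x\vee\mathbf y=\mathbf y+\epsilon\mathbf e_{\mathcal A\cap\mathcal S}.$$

Therefore

$$\epsilon\big(\Delta_{\mathbf z}(\mathcal A\setminus\mathcal S)-\Delta_{\mathbf z}(\mathcal A)\big)\ge f(\mathbf u^*)-f(\mathbf u^*+\epsilon\mathbf e_{\mathcal A\cap\mathcal S})\ge0 .$$

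So $\mathcal A\setminus\mathcal S$ is also a maximizer. As $\mathcal A$ is the smallest one, $\mathcal A\cap\mathcal S=\emptyset$. $\square$

**Proof of Lemma 3.** Put $v_j=\min_i\{c_{ij}+u_i^*\}$. Form a graph on the warehouses, the locations and a root. Join $i$ to $j$ if $c_{ij}+u_i^*=v_j$, and join $i$ to the root if $u_i^*=0$.

Suppose that a component avoids the root. Its warehouses form a nonempty set $\mathcal A$ with positive prices. Each location has all or none of its cheapest warehouses in $\mathcal A$. Thus $f(\mathbf u^*+t\mathbf e_{\mathcal A})$ is affine in $t$ near zero, and hence constant. This contradicts the choice of $\mathbf u^*$ as least. The graph is therefore connected.

Take a spanning tree, rooted at the root. Let $\kappa_i$ be the number of children of warehouse $i$. Every location has a warehouse as its parent, so $\sum_i\kappa_i=N$. Let $n_x$ be the number of warehouses in the subtree of node $x$, including $x$ itself.

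Let warehouse $i$ send $n_i/M$ to its parent, where an amount sent to the root stands for unused capacity. Let location $j$ receive $1-n_j/M$ from its parent. All these amounts are positive. Every location receives one unit in total, and warehouse $i$ accounts for $\kappa_i+1/M$ units.

This plan satisfies complementary slackness with $(\mathbf u^*,\mathbf v)$, so both are optimal for the instance indexed by $\boldsymbol\kappa$. Every optimal dual solution of that instance must be tight on the whole tree, which determines it. Hence $\mathbf u^*=\mathbf u^{\boldsymbol\kappa}$.

For integer costs, the tree equations make $\mathbf u^*$ integral. Some warehouse has price zero, so $v_j\le C$ for all $j$. Each warehouse has either $u_i^*=0$ or $u_i^*=v_j-c_{ij}\le C$ for some $j$. The same argument applies to every $\mathbf u^{\boldsymbol\kappa}$. $\square$

**Proof of Lemma 4.** Fix an integer $B\ge2$. We construct networks $H_r$ with $2r$ nodes, $(2r-1)B$ arcs, a source and a sink. Let $g_r(\theta)$ be the minimum cost of sending $\theta\in[0,B^r]$ units. We show that $g_r(0)=0$ and that $g_r$ is affine between consecutive integers, with nonnegative, strictly increasing slopes.

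The network $H_1$ consists of $B$ parallel arcs of capacity one and costs $0,\dots,B-1$.

Given $H_r$ with source $s$ and sink $t$, put $Y=B^r$ and choose $K$ larger than every slope of $g_r$. Add a new source $s'$ and a new sink $t'$. For $l=0,\dots,B-1$, add two arcs of index $l$, each with capacity $Y$ and cost $lK$. These are $(s',s)$ and $(t,t')$ if $l$ is even, and $(s',t)$ and $(s,t')$ if $l$ is odd. This defines $H_{r+1}$.

Let $\theta=lY+y$, where $0<y<Y$ is not an integer. Saturate the arcs of index less than $l$, put $y$ on those of index $l$, and leave the later ones empty. Inside $H_r$, send an optimal flow of value $y$ if $l$ is even, and of value $Y-y$ if $l$ is odd. The result is a feasible flow of value $\theta$.

Let $\pi$ be an optimal potential for the inner flow, where the reduced cost of an arc $(a,b)$ is its cost plus $\pi_a-\pi_b$. The difference $\tau=\pi_t-\pi_s$ is the slope of $g_r$ at the inner flow value, so $0\le\tau<K$. Extend $\pi$ by

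$$(\pi_{s'},\pi_{t'})=\begin{cases}(\pi_s-lK,\ \pi_t+lK),& l\text{ even},\\ (\pi_t-lK,\ \pi_s+lK),& l\text{ odd}.\end{cases}$$

An arc of index $l'$ has reduced cost $(l'-l)K$ if $l'-l$ is even, and $(l'-l)K\pm\tau$ otherwise. In both cases the sign is that of $l'-l$, so the flow is optimal.

The slope of $g_{r+1}$ at $\theta$ is therefore $2lK+\tau$ for even $l$ and $2lK-\tau$ for odd $l$. As $y$ grows, $\tau$ increases in the first case and decreases in the second. Since $0\le\tau<K$, all $B^{r+1}$ slopes are nonnegative and strictly increasing. This completes the induction.

Now take $r=\max\{1,\lfloor p/4\rfloor\}$, $B=\lfloor P/(2r-1)\rfloor$ and $X=B^r$. The network $H_r$ has at most $p$ nodes and at most $P$ arcs. Also $r\ge p/7$ and $B\ge\max\{2,P/p\}\ge\sqrt{1+P/p}$. This gives the stated bound on $X$.

It remains to convert $H_r$ into a transportation problem between its nodes and its arcs.

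- An arc has an amount equal to its capacity. It is connected to its tail at the cost of the arc, and to its head at cost zero.
- A node has an amount equal to the total capacity of its entering arcs, increased by $\theta$ at the source and decreased by $\theta$ at the sink.

The amounts are nonnegative and balanced. Reading the shipment between an arc and its tail as the flow on that arc identifies plans with flows of value $\theta$, at equal cost.

Let the nodes be the warehouses if $M\le N$, and the locations otherwise. Pad with zero capacities and zero demands. Give every other route a cost $\Gamma$. One dual solution certifies each linear piece of $g_r$, and these finitely many solutions remain feasible when $\Gamma$ is large. Thus $V=g_r$, which proves (1). Only two capacities or two demands depend on $\theta$, with slopes $1$ and $-1$, which proves (2). $\square$

**Proof of Lemma 5.** Put $\lambda_q=(3L+1)^{M-q}$ and $R=\lambda_1$. For each level $q=2,\dots,M$, consider the conditions

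$$0\le u_l-u_q\le\lambda_q\qquad(l>q),\tag{4}$$

$$3h_q\lambda_q\le u_l-u_{q-1}\le(3h_q+1)\lambda_q\qquad(l\ge q).\tag{5}$$

Write these as $H$ inequalities of the form $u_a-u_b\le\gamma$, where $|\gamma|\le R$. List them by increasing level. Within level $q$, list (4) first and then (5) by increasing $l$. Give them the weights $3^{H-1},3^{H-2},\dots,1$ in this order.

*The instances.* An inequality $u_a-u_b\le\gamma$ of weight $w$ is represented by a location with demand $w$. Its cost is $\max\{0,-\gamma\}$ at $a$, $\max\{0,\gamma\}$ at $b$, and $2R+1$ elsewhere. It adds $w$ to $k_a$.

For each inequality in (5) we create $L$ locations, one for each possible value of $h_q$. Only the one for the actual value receives the demand $w$, and the others have demand zero. The cost matrix is then independent of $\mathbf h$.

For each warehouse $i$ we also create a *guard* location, with cost $0$ at $i$ and $R$ elsewhere. It has demand $3^H$ and adds $3^H$ to $k_i$. The instances are balanced. The number of locations is

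$$(M-1)(M-2)+LM(M-1)+M\le(L+1)M(M-1),$$

and we pad with zero demands up to $N$.

*Proof of (1).* Count each location together with the capacity it adds. A guard contributes at most zero to $f$, and all guards contribute zero exactly when $\max_iu_i-\min_iu_i\le R$. The location of an inequality contributes at most

$$w\max\{0,-\gamma\}-w\max\{0,u_a-u_b-\gamma\},$$

with equality when the price spread is at most $R$.

The vector given by $u_1=0$ and $u_q=u_{q-1}+3h_q\lambda_q$ satisfies (4) and (5) and has spread at most $R$, because $3L\sum_{l>q}\lambda_l<\lambda_q$ for every $q\ge1$. It maximizes all the contributions simultaneously. Hence every optimum satisfies (4) and (5). In particular, $3h_M\le u_M-u_{M-1}\le3h_M+1$, which determines $h_M$.

*The maximizers of $\Delta_{\mathbf z}$.* Write $\chi=\mathbf e_{\mathcal A}$. For an inequality $u_a-u_b\le\gamma$, define

$$\delta(\mathcal A)=\begin{cases}\chi_a-\chi_b,&\text{if it is violated at }\mathbf z,\\ \max\{0,\chi_a-\chi_b\},&\text{if it is tight at }\mathbf z,\\ 0,&\text{if it is slack at }\mathbf z.\end{cases}$$

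If the cheapest warehouses of its location lie in $\{a,b\}$, its contribution to $\Delta_{\mathbf z}(\mathcal A)$ is $-w\delta(\mathcal A)$. In every case its contribution lies in $[-w,w]$.

The guards contribute a multiple of $3^H$, and the total of the other contributions varies by less than $3^H$. Every maximizer therefore belongs to the family $\mathcal F$ of sets that maximize the guard contribution. This family does not depend on $\mathbf h$.

Call a warehouse *low* if its price is $\min_iz_i$, and *high* if its price exceeds $\min_iz_i+R$. The guard of a high warehouse $i$ contributes at most $3^H$, with equality exactly when $\mathcal A$ contains all low warehouses and omits $i$. Every other guard contributes at most zero. The set of low warehouses attains all these bounds. So, if a high warehouse exists, every member of $\mathcal F$ contains all low warehouses and no high one.

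Suppose that the location of an inequality has a cheapest warehouse outside $\{a,b\}$. Then $a$ and $b$ are both high, and each of its cheapest warehouses outside $\{a,b\}$ is low. Its contribution and its function $\delta$ are then both constant on $\mathcal F$.

Each weight exceeds twice the sum of all later weights. The maximizers of $\Delta_{\mathbf z}$ are therefore obtained by the following filter. Start with $\mathcal F$, go through the inequalities in order, and at each one keep the sets that minimize $\delta$. Two facts about this filter will be used.

- After a violated inequality on $a,b$, the difference $\chi_a-\chi_b$ is constant on the remaining family.
- If $\chi_a-\chi_b$ is already constant, an inequality on $a,b$ removes nothing, whether it is violated, tight or slack.

*Proof of (2).* Put $y=(z_q-z_{q-1})/\lambda_q$. The two classes are

$$\{h:3h>y+1\}\qquad\text{and}\qquad\{h:3h+1<y\}.$$

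At most one integer belongs to neither. Fix one class, and let $h_q$ range over it and $h_{q+1},\dots,h_M$ over all values.

The filter is the same in all these instances up to and including the inequalities (4) of level $q$. Call $l\ge q$ *near* if $0\le z_l-z_q\le\lambda_q$, and *far* otherwise. For a far $l$, an inequality in (4) is violated, so $\chi_l-\chi_q$ is now constant.

For a near $l$, we have $y\lambda_q\le z_l-z_{q-1}\le(y+1)\lambda_q$. Thus one of its two inequalities in (5) is violated and the other is slack, and the class determines which. These inequalities act identically in all the instances under consideration, and they make $\chi_l-\chi_{q-1}$ constant.

The index $l=q$ is near and is treated first. After that, $\chi_l-\chi_{q-1}$ is constant for every far $l$, so the inequalities (5) of far indices remove nothing.

At the end of level $q$, all differences among $\chi_{q-1},\dots,\chi_M$ are constant. Later levels involve only these coordinates and remove nothing. The family of maximizers, and hence its smallest member $\mathcal A(\mathbf z)$, is the same in all these instances. $\square$
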